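# Index Policies for Shooting Problems with Targets of Unknown Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Red shoots at several Blue targets, one at a time and with unlimited ammunition, and collects bounded nonnegative discounted returns until he is killed. If he knows the Markov law of every Blue, an index policy is optimal. We drop the assumption that the laws are known. In each state a Blue may select its return, lethality and transition law from a known set, and Red ranks the Blues by worst-case indices. When each Blue's selections depend only on its own past, this policy earns at least the fraction $1-\eta/(1+\sqrt\eta)^2\ge 3/4$ of what Red could guarantee if he were told the Blues' strategies in advance. Here $\eta\in[0,1]$ bounds the relative gap between worst-case and best-case indices. The constant is sharp for every $\eta$, and the case $\eta=0$ contains the classical theorem. When the Blues act in concert, the worst-case fraction for the policy lies between $0.405$ and $0.72$, and a second policy secures $1-1/e$.

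## 1 Introduction

Gittins and Jones (1974) showed that effort is optimally divided among independent Markovian projects by always serving a project of largest index. Nash (1980) extended the result to projects whose rewards interact multiplicatively. Glazebrook et al. (2007) used his theory to analyse a shooter, Red, whose choice of Blue target determines both his return and his risk of being killed. Their central result, Theorem 1 of the report version, is that Red should always engage a Blue of largest index. Their results on learning, cumulative damage and imperfect inspection are instances of it.

That theorem requires Red to know every return, transition probability and lethality. An air defence battery will rarely be so well informed. An aircraft under fire may evade or press its attack, and its conduct may change from one engagement to the next. Red can more plausibly name a set of possible laws for each state of each target. He then needs a policy which performs well whichever laws are used.

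This is the setting of robust dynamic programming (Iyengar (2005), Nilim and El Ghaoui (2005)). The closest earlier work concerns ordinary discounted bandits. Caro and Das Gupta (2022) define a worst-case Gittins index, show that the resulting policy need not be optimal, and report good numerical performance. Kim and Lim (2016) find the same failure of optimality against a penalised adversary, and obtain problem-dependent bounds by duality. Cohen and Treetanthiploet (2022) recover an index theorem by weakening the notion of optimality. We know of no earlier result which assures the worst-case index policy a universal fraction of the optimum.

We prove such results for the general shooting model, which includes ordinary discounted bandits with nonnegative rewards. Returns are bounded, nonnegative and discounted throughout, and ammunition is unlimited. Our main result, Theorem 1, gives the exact worst-case performance of the index policy against Blues who act independently, as a function of the uncertainty in the indices. There is no loss when the indices are certain, and the loss never exceeds one quarter.

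Our starting tools are the retirement problem of Whittle (1980) and the prevailing charges of Weber (1992). Gupta et al. (2019) use such charges to reduce a control problem to a selection among independent random variables. We add a second layer of charges, together with a family of Blue strategies which change behaviour when the charge falls to a given level. These yield a family of upper bounds which can be combined without loss in the worst case.

Section 2 describes the model and states Theorem 1. Model 1 (Section 3) treats independent Blues and contains its proof. In Model 2 (Section 4) the Blues share all their information, and we bound the performance of the index policy from both sides. In Model 3 (Section 5) Red fights the Blues one after another. This improves the guarantee of Model 2 and also covers hidden Blue types for which Red has no prior. Section 6 evaluates the bounds, and Section 7 records what remains open.

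## 2 A General Model

The conflict between Red and $N$ Blues proceeds as follows.

(i) Blue $j$ has a countable state space $\Omega_j$ and initial state $x_j$. Red observes its state $X_j(t)$.

(ii) At each $t=0,1,2,\dots$, a surviving Red engages one Blue or withdraws for good. Blues not engaged keep their states.

(iii) If Blue $j$ is engaged in state $x$, it uses a *tactic* $a\in\mathcal A_j(x)$. Red earns expected return $\beta^tR_j(x,a)$, where $0<\beta<1$ and $0\le R_j\le R_{\max}$. With probability $P_j(x,a,y)$ Red survives and the Blue moves to $y$. With the remaining probability Red is killed.

(iv) Each $\mathcal A_j(x)$ is finite, or is a compact metric space on which $R_j$ and $P_j$ are continuous, the latter in $\ell^1$.

When every tactic set is a singleton, this is the discounted model of Glazebrook et al. (2007).

It is convenient to regard discounting as a further risk to Red. Put
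$$p_j=\beta P_j,\qquad q_j(x,a)=1-\sum_y p_j(x,a,y)\ge 1-\beta .$$
From now on returns are undiscounted and an engagement is *fatal* with probability $q_j(x,a)$. Expected returns are unchanged, and the number $T$ of engagements has a geometric tail.

An *independent profile* $\sigma=(\sigma_1,\dots,\sigma_N)$ specifies each Blue's tactic as a function of the sequence of states which that Blue has visited. A *concerted strategy* may use the whole history of the conflict. Write $\mathcal R(\nu,\sigma)$ for the expected return of Red's policy $\nu$ against $\sigma$. Our benchmark is
$$V=\inf_{\sigma\ \text{independent}}\ \sup_\nu\ \mathcal R(\nu,\sigma).$$
This is what Red can guarantee when he is told the profile before choosing his policy. No policy can guarantee more than $V$, against either kind of opposition.

To define the indices, charge Red $m\ge0$ for a fatal engagement with Blue $j$, and allow him to stop at will. The value $w_j$ of this game is the bounded solution of
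$$w_j(x,m)=\max\{0,u_j(x,m)\},\qquad u_j(x,m)=\min_{a}\Big\{R_j(x,a)-mq_j(x,a)+\sum_yp_j(x,a,y)w_j(y,m)\Big\}.\tag{1}$$
The right side is a monotone contraction, and value iteration shows that $w_j$ is nonincreasing in $m$. The function $\phi_j=m+w_j$ solves $\phi_j=\max\{m,\min_a(R_j+\sum p_j\phi_j)\}$, so it is nondecreasing in $m$. Hence
$$0\le w_j(x,m)-w_j(x,m')\le m'-m,\qquad m\le m'.\tag{2}$$

It follows that $u_j(x,\cdot)$ is continuous and strictly decreasing. It has a unique zero $G_j(x)\in[0,R_{\max}/(1-\beta)]$, the *worst-case index*. We have $w_j=u_j$ for $m\le G_j(x)$, and $w_j=0$ for $m\ge G_j(x)$.

Replacing the minimum in (1) by a maximum defines $\bar w_j$, $\bar u_j$ and the *best-case index* $\bar G_j(x)\ge G_j(x)$. Both indices are computed from Blue $j$ alone, and both equal Nash's index when the Blue has no choices. An *index policy* always engages a Blue with largest $G_j\{X_j(t)\}$, breaking ties in any way.

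**Theorem 1** *Let $\eta\in[0,1]$, and put*
$$\kappa(\eta)=\frac{\eta}{(1+\sqrt\eta)^2}\le\frac14 .$$

*(a) Suppose that*
$$G_j(x)\ge(1-\eta)\bar G_j(x)\quad\text{for all } j,x.\tag{3}$$
*Then every index policy $\nu^*$ and every independent profile $\sigma$ satisfy*
$$\mathcal R(\nu^*,\sigma)\ge\{1-\kappa(\eta)\}V .$$
*Since (3) always holds with $\eta=1$, we always have $\mathcal R(\nu^*,\sigma)\ge 3V/4$.*

*(b) For every $\epsilon>0$ there is a problem with two Blues, satisfying (3), in which some policy guarantees a return of $1$ while an independent profile holds the index policy to at most $1-\kappa(\eta)+\epsilon$.*

When the laws are known, $\eta=0$ is admissible and $V$ is the optimal return. Part (a) is then the classical index theorem.

We need two preliminary facts. For the first, attach to engagement $t$ a bounded *charge* $z_t$, fixed before its outcome. Attach to each Blue a bounded *reserve* $M_j(t)$, which changes only when that Blue is engaged and becomes zero if that engagement is fatal. If Blue $j$ is engaged at $t$, with return $R_t$ and fatality probability $q_t$, define the *surplus*
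$$e_t=R_t-z_tq_t+E_t[M_j(t+1)]-M_j(t).$$
Here $E_t$ conditions on the past and on the current choices of both sides.

**Lemma 2** *Let $Z$ be the charge on the fatal engagement, or zero if Red withdraws. For any strategies,*
$$\mathcal R=E Z+E\sum_{t<T}e_t+\sum_jM_j(0)-E\sum_jM_j(T).\tag{4}$$
*Moreover,*
$$V\le L:=\inf_{m\ge0}\Big\{m+\sum_jw_j(x_j,m)\Big\}.\tag{5}$$

**Proof** Sum the surpluses and take expectations, which is legitimate since $ET<\infty$. The reserves telescope and $E\sum_{t<T} z_tq_t=EZ$, giving (4).

For (5), let each Blue use a minimiser in (1) at charge $m$, and take $z_t=m$ and $M_j=w_j(X_j,m)$. Then $e_t\le0$ and $M_j\ge0$, whatever Red does. Now apply (4). ∎

The *prevailing charge* of Blue $j$ is $g_j(t)=\min_{s\le t}G_j\{X_j(s)\}$. Call the Blue *fresh* if its current index equals its prevailing charge.

**Lemma 3** *Under an index policy, the engaged Blue has a largest prevailing charge and all other Blues are fresh.*

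**Proof** At time zero all Blues are fresh, so the claim holds. Suppose it holds when Blue $j$ is engaged, and that Red survives. If the new index of $j$ exceeds its prevailing charge, then it exceeds every other index, and $j$ is engaged again at the same charge. Otherwise all Blues are fresh, and a largest index is a largest prevailing charge. ∎

## 3 Model 1 - The Blues act independently

Fix an independent profile $\sigma$ and assume (3). The *solo run* of Blue $j$ is the sequence of outcomes obtained by engaging it repeatedly until an engagement is fatal. The conflict can be constructed from independent solo runs, by reading the next outcome of whichever Blue is engaged.

Let $W_j$ be the prevailing charge at the fatal engagement of solo run $j$, and let $Y=\max_jW_j$. Each $W_j$ is bounded and takes countably many values.

**Lemma 4** *There are bounded variables $D_j\ge0$, each a function of solo run $j$, with $(1-\eta)D_j\le\eta W_j$ and the following properties.*

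*(a) If $J$ is the Blue whose engagement is fatal under $\nu^*$, then $W_J=Y$ and $\mathcal R(\nu^*,\sigma)=E(Y+D_J)$.*

*(b) For every $m\ge0$,*
$$V\le E\max(m,Y)+\Delta(m),\qquad\text{where }\Delta(m)=E\max_j D_j\mathbf 1\{W_j>m\}.\tag{6}$$

**Proof** Consider one Blue and drop its subscript. A history $h$ of its solo run determines its state $x(h)$, its prevailing charge $g(h)$, whether it is fresh, and its tactic. It therefore determines $R(h)$, $q(h)$ and the probabilities $p(h,h')$ of its successors.

Let $\sum'$ denote summation over those successors which are not fresh. For $z\ge0$, take the bounded solution of
$$\hat w(h,z)=\max\{0,\hat u(h,z)\},\qquad \hat u(h,z)=R(h)-zq(h)+{\sum_{h'}}' p(h,h')\hat w(h',z).\tag{7}$$
By contraction and monotonicity, $\hat w$ is continuous and nonincreasing in $z$. So $\hat u(h,\cdot)$ has a unique zero $\hat G(h)\ge 0$. We claim that
$$g(h)\le\hat G(h)\le\bar G\{x(h)\}.\tag{8}$$

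Value iteration gives $\hat w(h,z)\le\bar w\{x(h),z\}$. Hence $\hat u\le\bar u$, which proves the upper bound.

For the lower bound, put $f(h)=w\{x(h),g(h)\}$. A fresh successor has $w\{x(h'),g(h)\}=0$, and any other successor has $g(h')=g(h)$. Since $g(h)\le G\{x(h)\}$, equation (1) gives
$$0\le f(h)\le R(h)-g(h)q(h)+{\sum_{h'}}'p(h,h')f(h').$$
Iterating the operator in (7) from $f$ yields $f(h)\le\hat w\{h,g(h)\}$. Substituting this in the display gives $\hat u\{h,g(h)\}\ge0$, and (8) follows.

Now let $z(h)$ be the minimum of $\hat G$ along $h$, from its most recent fresh epoch to the present inclusive. The prevailing charge is constant on this stretch and equals the index at its start. So (3) and (8) give
$$(1-\eta)z(h)\le g(h)\le z(h).$$
Define $D$ to be $z-g$ at the fatal engagement of the solo run. It has the stated bounds.

Use the charge $z(h)$ and the reserve $M(h)=\hat w\{h,z(h)\}\ge0$. At a fresh history $z(h)=\hat G(h)$, so the reserve vanishes. At a successor which is not fresh, $z(h')=\min\{z(h),\hat G(h')\}$, so $M(h')=\hat w\{h',z(h)\}$. Finally $M(h)=\hat u\{h,z(h)\}$, because $z(h)\le\hat G(h)$. By (7), every surplus is zero.

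Under $\nu^*$, Lemma 3 shows that all reserves vanish at time $T$. It also shows that $W_J=Y$, since prevailing charges only decrease along a solo run. Part (a) now follows from (4).

For (b), define a new independent profile. Each Blue follows $\sigma_j$ until its prevailing charge is first at most $m$, and thereafter uses a minimiser in (1) at charge $m$. Couple the new solo runs with the old ones up to this switch.

Before the switch, use the charges and reserves above. After it, use charge $m$ and reserve $w_j(X_j,m)$. At the switch the Blue is fresh with index at most $m$, so both definitions give reserve zero. Thus all initial reserves are zero, all reserves are nonnegative, and all surpluses are nonpositive.

Whatever Red does, the fatal charge is either at most $m$, or equals $W_j+D_j$ for some $j$ with $W_j>m$. By (4), no policy earns more than the right side of (6) against this profile. ∎

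The next lemma combines the bounds (6). It uses only the independence of the pairs $(W_j,D_j)$ and the properties just established.

**Lemma 5** $E(Y+D_J)\ge\{1-\kappa(\eta)\}V$.

**Proof** We may assume that $V>EY$. This excludes $\eta=0$, for then all $D_j$ vanish and (6) with $m=0$ gives $V\le EY$.

Let $F_j$ be the distribution function of $W_j$, and $F=\prod_jF_j$ that of $Y$. Choose $m^*$ with $E\max(m^*,Y)=V$. Then
$$V-EY=\int_0^{m^*}F,\qquad V=m^*+\int_{m^*}^\infty(1-F),\tag{9}$$
and (6) says that $\Delta(m)\ge\int_m^{m^*}F$ for $m\le m^*$. Since $\Delta\ge0$, any nonnegative variable $Y'$ with distribution function $A$ satisfies
$$E\Delta(Y')\ge\int_0^{m^*}AF.\tag{10}$$

*The case $\eta=1$.* Let $Y'$ be an independent copy of $Y$. We have $J=j$ whenever $W_j$ strictly exceeds all other $W_i$. Therefore
$$ED_J\ge\sum_jE\{D_jF(W_j-)\}=\sum_jE\big[D_j\mathbf 1\{W_j>Y'\}\big]\ge E\Delta(Y')\ge\int_0^{m^*}F^2 .$$
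By (9),
$$V-E(Y+D_J)\le\int_0^{m^*}F(1-F)\le m^*/4\le V/4 .$$

*The case $0<\eta<1$.* Put $\delta=\eta/(1-\eta)$, so that $D_j\le\delta W_j$. Given the solo runs and $J$, *mark* each Blue independently with probability $D_j/(\delta W_j)$, taken as zero if $W_j=0$. Let $H$ be the largest $W_j$ of a marked Blue, or zero if there is none. Taking expectations over the marks, and using convexity of the maximum, we obtain
$$ED_J=\delta E[Y;\,J\text{ marked}],\qquad \Delta(m)\le\delta E[H;\,H>m].\tag{11}$$

For $y\ge0$ define
$$B_j(y)=F_j(y)+P(j\text{ unmarked},\,W_j>y),\qquad A_j(y)=F_j(y)/B_j(y),$$
with $0/0=0$. Then $B=\prod_jB_j$ is the distribution function of $H$. Each $A_j$ is nondecreasing, right-continuous and eventually $1$. So $A=\prod_jA_j$ is also a distribution function, and $F=AB$.

Fix $y>0$ and put $\pi_j=P(j\text{ marked},\,W_j=y)$. Summing over the nonempty set $S$ of marked Blues at level $y$,
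$$
\begin{aligned}
P(H=y,\text{ all unmarked }W_j<y)&=\sum_{S\ne\emptyset}\prod_{j\in S}\pi_j\prod_{j\notin S}F_j(y-)\\
&\ge A(y-)\sum_{S\ne\emptyset}\prod_{j\in S}\pi_j\prod_{j\notin S}B_j(y-)\\
&=A(y-)P(H=y).
\end{aligned}
$$
On the event on the left, $Y=y$ and $J$ is marked. Let $Y'$ be an independent variable with distribution function $A$. By (10) and (11),
$$ED_J\ge\delta E\{HA(H-)\}=\delta E[H;\,H>Y']\ge E\Delta(Y')\ge\int_0^{m^*}AF .$$
With (9), this gives
$$V-E(Y+D_J)\le\int_0^{m^*}BA(1-A).\tag{12}$$
Comparing our lower and upper bounds for $\Delta(0)$ gives
$$0\le\delta\int_0^\infty(1-B)-\int_0^{m^*}AB.\tag{13}$$

Put $s=(1-\sqrt\eta)/(1+\sqrt\eta)$, so that $s\delta=(1-s)^2/4=\kappa(\eta)$. Add $s$ times (13) to (12), and use $A(1-s-A)\le(1-s)^2/4$ and $B\ge F$. Writing $\kappa$ for $\kappa(\eta)$,
$$
\begin{aligned}
V-E(Y+D_J)&\le\int_0^{m^*}\big\{BA(1-s-A)+\kappa(1-B)\big\}+\kappa\int_{m^*}^\infty(1-B)\\
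&\le\kappa m^*+\kappa\int_{m^*}^\infty(1-F)=\kappa V. \qquad ∎
\end{aligned}
$$

**Proof of Theorem 1** Part (a) follows from Lemmas 4 and 5.

For (b), first let $\eta<1$. Put $\alpha=\sqrt\eta/(1+\sqrt\eta)$, so that $\alpha^2=\kappa(\eta)$, and take $\beta>\sqrt\eta$. Each Blue becomes *inert* after one engagement, meaning that it yields no further return. The first engagements are as follows.

| | Return $R$ | Survival probability $1-q$ | $R/q$ |
|---|---|---|---|
| Blue 1 | $(1-\alpha)(1+\epsilon)$ | $\alpha$ | $1+\epsilon$ |
| Blue 2, tactic I | $1$ | $0$ | $1$ |
| Blue 2, tactic II | $1-\alpha$ | $\sqrt\eta$ | $1/(1-\eta)$ |

The initial indices are $G_1=\bar G_1=1+\epsilon$, $G_2=1$ and $\bar G_2=1/(1-\eta)$. Inert states have both indices zero, so (3) holds.

The index policy engages Blue 1 first. Against tactic II it earns
$$(1-\alpha)(1+\epsilon)+\alpha(1-\alpha)\le1-\alpha^2+\epsilon .$$
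The reverse order earns $1$ against tactic I, and at least $(1-\alpha)(1+\sqrt\eta)=1$ against tactic II.

For $\eta=1$, use this example with $\epsilon/2$ in place of $\epsilon$ and a parameter sufficiently close to $1$. ∎

**Comments**

(a) Theorem 1(a) holds for each profile. It therefore holds when the profile is drawn before the conflict from an arbitrary joint distribution. This covers unobserved common influences such as weather, jamming or an agreed plan, provided that the laws conditional on them lie in the tactic sets.

(b) The case $\eta=0$ is wider than that of known laws. Tactics may alter returns, risks and transitions, provided that the two indices agree in each state. The index policy is then exactly maximin against independent Blues.

(c) Suppose that a Blue of value $R$ is killed by each shot with probability $r$, that Red is killed in the engagement with probability $\theta$, and that $(r,\theta)$ ranges over a compact set. By (1), the two indices of the live Blue are the minimum and maximum of $Rr/(1-\beta+\beta\theta)$ over that set. Thus $\eta$ measures the uncertainty in the return/exposure ratio of Glazebrook et al. (2007).

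## 4 Model 2 - The Blues act in concert

A single commander now chooses all tactics, knowing the whole history. This is the adversary of robust dynamic programming. The reduction to independent variables in Section 3 is no longer available, and the constant $3/4$ fails. Below, $\gamma$ is Euler's constant.

**Theorem 6** *(a) Every index policy earns at least $0.405L\ge0.405V$ against every concerted strategy.*

*(b) For every $\epsilon>0$ there is a problem in which some policy guarantees $1-\epsilon$ against all concerted strategies, while the index policy can be held to at most $1-e^{-\gamma}/2+\epsilon$. Here $1-e^{-\gamma}/2=0.7192\ldots$*

**Proof** (a) We may assume $L>0$. Use the prevailing charges, with reserves $M_j=w_j(X_j,g_j)$. If the engaged Blue has state $x$ and charge $g$, its reserve after a move to $y$ equals $w_j(y,g)$. Since $g\le G_j(x)$, equation (1) gives
$$e_t=R_t-gq_t+\sum_yp_j(x,a,y)w_j(y,g)-w_j(x,g)\ge0 .$$
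Let $C_j(t)$ be the surplus accumulated on Blue $j$ before time $t$, let $C=\sum_jC_j(T)$, and let $Z$ be the fatal charge. Lemmas 2 and 3 give $\mathcal R=E(Z+C)$.

Fix $m\ge0$ and define
$$d_j(t)=w_j(X_j,\min\{m,g_j\})-w_j(X_j,g_j),$$
except that $d_j(T)=(Z-m)^+$ for the Blue whose engagement is fatal. Put $b_j=C_j+d_j\ge0$. By (2) and Lemma 3,
$$b_j(0)=w_j(x_j,m),\qquad b_j(T)\le C_j(T)+(Z-m)^+ .\tag{14}$$

An engagement with Blue $j$ changes only $b_j$, and we claim that its expected change is nonnegative. If $g\le m$, then $d_j$ remains zero and the claim is clear. If $g>m$, then after a move to $y$ the new value of $d_j$ is $w_j(y,m)-w_j(y,g)$, whether or not the charge falls. Hence
$$e_t+E_t[d_j(t+1)]=R_t-mq_t+\sum_yp_j(x,a,y)w_j(y,m)-w_j(x,g)\ge d_j(t),$$
where we used (1) and $m<G_j(x)$. This proves the claim.

For $c>0$, put
$$\Phi(b)=\max\Big\{c-c\prod_j(1-b_j/c)^+,\ \max_jb_j\Big\}.$$
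This function is nondecreasing and convex in each coordinate separately. Indeed, if the other coordinates are at most $c$, it is linear in $b_j$ on $[0,c]$ with slope in $[0,1]$, and equals $b_j$ on $[c,\infty)$. If another coordinate exceeds $c$, it equals $\max_ib_i$.

By Jensen's inequality, $\Phi\{b(t\wedge T)\}$ is a submartingale. It is bounded by a constant multiple of $T+1$, which is integrable. So (5) and (14) give
$$E\Phi\{b(T)\}\ge\Phi\{b(0)\}\ge c\{1-e^{-(L-m)/c}\}.\tag{15}$$

If $m\ge Z$, then (14) gives $\Phi\{b(T)\}\le\sum_jb_j(T)\le C$. If $m<Z$, it gives $\Phi\{b(T)\}\le C+\max(c,Z)$. The average of $\Phi\{b(T)\}$ over $m\in[0,c]$ is therefore at most
$$C+\frac{\min(c,Z)}{c}\max(c,Z)=C+Z .$$
Averaging (15) over the same range yields
$$\mathcal R\ge c\{1-(e-1)e^{-L/c}\}.$$
At $c=3L/5$ the right side exceeds $0.405L$.

(b) Take $N$ Blues and $\beta\ge1-1/N$. We describe the example in the original discounted terms.

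The first engagement with Blue $k$ is safe and returns $2(1-\beta)$. It leaves that Blue *exposed* with probability $1/k$, and inert otherwise. When an exposed Blue is engaged, it may *fight*, which returns $1$ and kills Red. It may instead *concede*, which safely returns $k/N$ and leaves it inert.

Initial states have index $2$ and exposed states have index $1$. So the index policy begins by engaging every Blue once. The commander then knows $S_N$, the sum of the labels of the exposed Blues. If $S_N<N$ they all concede, and otherwise they fight. Red earns at most
$$2N(1-\beta)+E\min(S_N/N,1).$$

Suppose instead that Red takes the Blues in the order $1,\dots,N$, re-engaging each at once if it is exposed. Ignore discounting and the returns from first engagements. His worst-case return $v_k$ from Blues $k,\dots,N$ then satisfies $v_{N+1}=0$ and
$$v_k=(1-1/k)v_{k+1}+(1/k)\min\{1,\ k/N+v_{k+1}\}.$$
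The solution is $v_k=1-(k-1)/N$, so $v_1=1$. There are at most $2N$ engagements, so with discounting this policy guarantees $\beta^{2N}$.

Finally, $S_N=\sum_{k\le N}kI_k$, where the $I_k$ are independent indicators with means $1/k$. It is known that $S_N/N$ converges in distribution to the Dickman law on $[0,\infty)$, whose density equals $e^{-\gamma}$ on $[0,1]$; see Hwang and Tsai (2002). Thus $E\min(S_N/N,1)\to1-e^{-\gamma}/2$. Choose $N$ large, and then $\beta$ close to $1$. ∎

**Comments**

The example exploits information. By probing every target first, Red tells the commander which response is cheapest. The better policy makes each Blue respond before the condition of later Blues is known.

## 5 Model 3 - Red fights a sequence of duels

A *duel policy* never returns to a Blue after leaving it. We study such policies in two settings.

**(A)** This is Model 2. We write $w_j(m)=w_j(x_j,m)$.

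**(B)** Blue $j$ has no choice of tactics, but its $R_j$ and $P_j$ depend on a fixed hidden type from a finite set. Red observes states, but has no prior over types. Given the types, the solo runs are independent. Define
$$w_j(m)=\max_\tau\ \min_{\text{types}}\ E\big[\text{return from Blue }j-m\mathbf 1\{\text{an engagement is fatal}\}\big],$$
where $\tau$ ranges over randomised rules for stopping the solo run, including stopping at once. The maximum is attained. The stopping probabilities form a compact set in the product topology, and the geometric tail of $T$ makes the payoffs continuous.

Setting (B) includes the learning and inspection models of Glazebrook et al. (2007) with their priors removed.

In both settings $w_j$ is bounded, nonnegative and nonincreasing, and $\phi_j(m)=m+w_j(m)$ is nondecreasing. Let $L=\inf_{m\ge0}\{m+\sum_jw_j(m)\}$, as in (5).

The next lemma is in the spirit of the random-order prophet inequalities of Esfandiari et al. (2017) and Lee and Singla (2018). It does not require the $w_j$ to be convex, and here they need not be.

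**Lemma 7** *For a uniformly random ordering $j_1,\dots,j_N$ of the Blues,*
$$E\big[\phi_{j_1}\circ\cdots\circ\phi_{j_N}(0)\big]\ge(1-1/e)L .$$

**Proof** Give the Blues independent uniform labels in $[0,1]$. Let $y(s)$ be the result of applying to $0$, in increasing order of label, those $\phi_j$ whose labels are at most $s$. Define $y^{-j}(s)$ in the same way with Blue $j$ omitted.

The maps are nondecreasing and $\phi_j(m)\ge m$, so $y^{-j}(s)\le y(s)$. If Blue $j$ has label $u$, it contributes the increment $w_j\{y^{-j}(u)\}$. Hence
$$f(s):=Ey(s)=\int_0^s\sum_jEw_j\{y^{-j}(u)\}\,du .$$
For almost every $s$ we therefore have
$$f'(s)\ge E\sum_jw_j\{y(s)\}\ge L-f(s).$$
Since $f(0)=0$, it follows that $f(1)\ge(1-1/e)L$. ∎

**Theorem 8** *In settings (A) and (B), no policy guarantees more than $L$, and some duel policy guarantees $(1-1/e)L$.*

**Proof** In (A) the upper bound is (5).

In (B), fix $m$. Randomised stopping rules generate a convex set of payoff vectors, indexed by finitely many types. By the minimax theorem, there is a prior for Blue $j$ under which no stopping rule has expected payoff above $w_j(m)$. Draw the types independently from these priors.

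Any policy for Red induces a randomised stopping rule for Blue $j$. Its randomisation consists of Red's own together with the other Blues' types and runs. At most one engagement is fatal, so summing over $j$ bounds Red's expected return by $m+\sum_jw_j(m)$. Some vector of types therefore holds him to this amount.

For the lower bound, choose an ordering whose value in Lemma 7 is at least $(1-1/e)L$. Put $m_N=0$ and $m_{k-1}=\phi_{j_k}(m_k)$. Red fights $j_1,\dots,j_N$ in turn. In (A) he engages $j_k$ for as long as its index exceeds $m_k$. In (B) he uses a stopping rule attaining $w_{j_k}(m_k)$, with fresh randomisation.

Conditional on any history which reaches duel $k$,
$$E\big[\text{return from the duel}+m_k\mathbf 1\{\text{Red survives it}\}\big]\ge\phi_{j_k}(m_k).$$
In (B) this is the definition of $w_{j_k}$. In (A) it follows from (4), applied to the duel with charge $m_k$ and reserve $w_{j_k}(\cdot,m_k)$, since the surpluses are nonnegative and the final reserve is zero. Backward induction now shows that Red earns at least $m_0\ge(1-1/e)L$. ∎

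**Comments**

(a) In setting (A), the constant $1-1/e$ is best possible for duel policies, even relative to Red's true maximin return. To see this, put $v_k=1-(1-1/N)^k$. At its first engagement, let each Blue choose $y\in\{v_0,\dots,v_{N-1}\}$ and safely return $(1-y)/N$. Let a second engagement return $y$ and kill Red.

By engaging all Blues once and then the one with largest $y$, Red guarantees $\beta^N$. Against a duel policy, the commander chooses $y=v_k$ when $k$ other Blues remain untouched. Since $v_{k+1}=v_k+(1-v_k)/N$, induction limits Red to $v_N$. Let $\beta\to1$ and then $N\to\infty$.

(b) When the decision maker chooses the actions within each project, Chawla, Christou and Dang (2025) obtain the factor $1-1/e$ for a related class of selection problems. In Theorem 8 an opponent chooses them.

## 6 Numerical Illustration

Table 1 evaluates the guarantee of Theorem 1. If every worst-case index is at least three quarters of the corresponding best-case index, Red loses at most one ninth of $V$.

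| $\eta$ | 0 | 1/100 | 1/25 | 1/9 | 1/4 | 4/9 | 1 |
|---|---|---|---|---|---|---|---|
| $1-\kappa(\eta)$ | 1 | 120/121 | 35/36 | 15/16 | 8/9 | 21/25 | 3/4 |

Table 1: The sharp guarantee for the index policy against independent Blues.

Table 2 concerns the example of Theorem 6(b) as $\beta\to1$, when Red can guarantee a return approaching $1$. Blue 1 is always exposed. The other exposed Blues form a given set $S\subseteq\{2,\dots,N\}$ with probability $N^{-1}\prod_{k\in S}(k-1)^{-1}$, and the entries follow by summation. Five Blues acting in concert already take the index policy below $3/4$.

| $N$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $E\min(S_N/N,1)$ | 0.7500 | 0.7778 | 0.7400 | 0.7310 | 0.7193 |

Table 2: Limiting return of the index policy against the concerted strategy of Theorem 6(b).

## 7 Extensions and comments

(a) The proofs of the guarantees use discounting only to bound $q_j$ away from zero. They remain valid for $\beta=1$ if every engagement carries a risk bounded below by a positive constant.

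(b) The benchmark $V$ allows a Blue to use different tactics on different visits to a state, and Lemma 4(b) relies on this freedom. If a single unknown parameter ties together a Blue's behaviour in all states, Red may be able to guarantee more than $V$ by learning it. For finitely many parameter values, Theorem 8 in setting (B) is then the relevant comparison.

(c) Two questions remain open. The exact guarantee of the index policy against concerted Blues lies between $0.405$ and $1-e^{-\gamma}/2$, and we have not determined it. Also, Theorem 1(b) shows only that our analysis of this policy is exact. It does not exclude another tractable policy which guarantees more than $3V/4$ against independent Blues.
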